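# When Does Pandora's Box Have a Sufficient Statistic?

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual Pandora's Box is learnable because one number per box, its reservation value, determines an optimal policy. We ask which search problems have such a sufficient statistic. We answer this for every problem in which the searcher keeps a set of opened boxes and pays their values plus an arbitrary known function of the set.

A finite-dimensional continuous sufficient statistic exists, for all opening costs and value ranges, if and only if the set function satisfies gross substitutes. In that case reservation values suffice. In every other case, when opening is cheap, the best statistic with $k$ numbers or $k$ bits per box has error $\Theta(k^{-2})$. For covering constraints the dividing line is being a matroid, and the lower bound holds even for statistics of all boxes jointly.

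The dichotomy carries over to contextual learning without any continuity assumption. If an arbitrary bounded $k$-dimensional statistic is a Lipschitz function of the context, the best regret outside gross substitutes is $\Theta(T/(k\log T)^2)$.

## 1 Introduction

In Pandora's Box [22], a searcher faces boxes with independent random values and pays to look inside each. She wants to minimize the value she keeps plus the costs she has paid. Weitzman's optimal policy reads one number off each distribution, the *reservation value*.

Atsidakou, Caramanis, Gergatsouli, Papadigenopoulos and Tzamos [1] built Contextual Pandora's Box on this fact. They assume that a context predicts only this sufficient statistic, let the distributions be otherwise adversarial, and obtain sublinear regret. They propose the same approach for other stochastic optimization problems.

The nearest such problems are those in which the searcher keeps several boxes. Both applications in [1] have versions of this kind.

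- A shopper assembles a basket. She knows how much she values each bundle, but finding each price takes time.
- A route planner assembles a path, and pays to query the travel time of each road segment.

Reservation values remain optimal for some of these problems and fail for others. Their failure leaves room for a different statistic, or for ten numbers per box. So we ask: *Which search problems have a finite-dimensional sufficient statistic, and how well can $k$ numbers do for the rest?*

**What counts as a statistic.** One real number can encode an entire distribution, so some restriction is needed. We consider three.

1. **Continuous statistics:** $k$ numbers that vary continuously with the distribution.
2. **Finite statistics:** $k$ bits computed in any way.
3. **Learned statistics:** $k$ bounded numbers computed in any way, which must be learned as Lipschitz functions of a context.

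### 1.1 Our Contribution

All three restrictions give the same dividing line.

**Main Theorem (Informal).** *Fix the objective $g$, sufficiently small equal opening costs, and a sufficiently large value range. The best achievable guarantees are as follows.*

| Information per box | $g$ is gross substitutes | Every other $g$ |
|---|---|---|
| $k$ continuous numbers | error $0$, already for $k=1$ | error $\Theta(k^{-2})$ |
| $k$ bits | error $O(2^{-k})$ | error $\Theta(k^{-2})$ |
| $k$ learned numbers | regret $O(T^{5/6})$ | regret $\Theta\big(T/(k\log T)^2\big)$ |

The gross substitutes column follows from known techniques. The last column is our contribution. It shows that there is no intermediate case: either reservation values suffice, or accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-1/2})$ numbers.

For the lower bound, we show that every violation of gross substitutes contains the same two-box game. The correct first move in that game compares two convex functions at a point, and it can encode any one of $m$ independent signs with margin $\Omega(m^{-2})$. For the upper bound, we give an explicit statistic that works for all objectives and can be learned by convex online regression.

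For non-matroid covering constraints, the lower bound holds even when the statistic sees all distributions together. Thus, for shortest paths *in a triangle*, any list of policies that contains an $\varepsilon$-optimal one for every instance has size $2^{\Omega(\varepsilon^{-1/2})}$. We also consider the extension to optimal auctions suggested in [1], and show that no finite-dimensional continuous statistic suffices for two bidders.

### 1.2 Related Work

After [1], square-root regret for contextual search was obtained by Liu et al. [16] for location families, and by Belloni, Chen and Wei [3] for parametric reservation values under regularity conditions. These works select one box, so a sufficient statistic is available from the start.

Our class of objectives comes from Singla [21]. He and Kleinberg, Waggoner and Weyl [15] proved that reservation values are optimal for matroids. Singla's reduction applies to greedy algorithms in general, and gross substitutes [14] can be optimized greedily [20]. We therefore regard the positive half of our dichotomy as essentially known.

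On the negative side, Olszewski and Weber [19] show that a generalized Pandora rule essentially forces Weitzman's form of utility, and Choi [7] studies when Pandora's rule remains optimal. Closest to our work, Bowers and Waggoner [5] study matchings in which each edge is the sum of two boxes. They rule out constant approximations by "vertex-based" algorithms, which treat the two boxes separately. Our two-box game has the same additive form. To our knowledge, no earlier work classifies objectives with respect to arbitrary statistics or determines the rate in $k$.

Gopalan et al. [10] study statistics that are *expectations*, and show that approximating all convex Lipschitz functions takes $\tilde\Theta(\varepsilon^{-2/3})$ of them. Our statistic is nonlinear and smaller. Megow, Stein and Verschae [17] study bit-limited descriptions of the distribution in a different search problem. For auctions, individual reserve prices are known to be only approximately optimal with asymmetric bidders [11]. Blumrosen, Nisan and Segal [4] limit communication about bids, whereas we limit information about distributions.

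Several of our tools are classical. We use the Borsuk–Ulam theorem as in nonlinear approximation [8], with the sphere of Hobby and Rice [13]. The exponent $1/2$ is that of the metric entropy of convex functions [6, 9]. The description of substitutes through ties is due to Baldwin and Klemperer [2].

## 2 Problem Definition and Notation

### 2.1 Pandora's Box with a Set Objective

There are $n$ boxes with costs $c_i>0$ and independent values $v_i\sim D_i$ in $[0,B]$. For a vector $p$, write $p(S)=\sum_{i\in S}p_i$. An *objective* is a function $g:2^{[n]}\to\mathbb R\cup\{\infty\}$ that is finite somewhere. A policy adaptively opens a set $P$, selects $S\subseteq P$, and pays
$$g(S)+v(S)+c(P).$$
Policies may be randomized. The *loss* of a policy on the instance $\mathbf D=(D_1,\dots,D_n)$ is its expected payment minus that of an optimal policy for $\mathbf D$.

A shopper with valuation $f$ has $g=-f$. A *covering constraint* has $g=0$ on an upward-closed family of feasible sets and $g=\infty$ elsewhere. Weitzman's problem is the constraint $S\ne\emptyset$.

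Let $\phi_D(y)=\mathbb E_{v\sim D}(y-v)_+$, which [1] calls the approximate cost. It is convex, nondecreasing and 1-Lipschitz. The reservation value $\sigma_i\in[c_i,c_i+B]$ solves $\phi_{D_i}(\sigma_i)=c_i$.

For prices $p\in(0,\infty)^n$, let $\mathcal A(p)$ be the family of sets minimizing $g(S)+p(S)$.

**Definition 1 (Gross substitutes).** The objective $g$ is *gross substitutes* (GS) if, for all $p$, all $S\in\mathcal A(p)$, all $i$ and all $\lambda>0$, some set in $\mathcal A(p+\lambda e_i)$ contains $S\setminus\{i\}$.

**Lemma 2.1 (Standard).** *A covering constraint is GS if and only if its minimal feasible sets are the bases of a matroid.*

Proofs not given in the main text are in the Appendix.

### 2.2 Statistics and Contexts

Fix $g$, $c$ and $B$. All maps below may depend on them.

**Definition 2 (Statistic and error).** A *local statistic* has the form $\Gamma(\mathbf D)=(\Gamma_1(D_1),\dots,\Gamma_n(D_n))$. It has *size $k$* if either

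- each $\Gamma_i$ maps into $\mathbb R^k$ and is continuous in total variation, or
- each $\Gamma_i$ is an arbitrary map into $\{0,1\}^k$.

A *joint statistic of size $k$* is a single map of either kind defined on the whole instance $\mathbf D$. A *decoder* is any map from values of the statistic to policies. The *error* of a statistic is the infimum over decoders of the worst-case loss.

In the contextual problem, each round $t\le T$ has an adversarial instance $\mathbf D_t$ and contexts $x_{t,i}$. The learner sees the contexts, runs a policy, and then sees all values. Its *regret* is the expected sum of its losses. Lower bounds in this full-information model also hold under bandit feedback.

**Assumption 2.2 (Realizability of $\Gamma$).** There are unknown functions $h_i$, with coordinates in a known class $\mathcal H$, such that $\Gamma_i(D_{t,i})=h_i(x_{t,i})$ for all $t$ and $i$.

## 3 The Dichotomy

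**Theorem 3.1.** *Let $g$ be any objective and let $k\ge1$.*

*(a) If $g$ is GS, the reservation values have error $0$. Rounded to $k$ bits each, they have error at most $nB2^{-k}$.*

*(b) If $g$ is not GS, there are $u_0,B_0>0$, depending only on $g$, with the following property. Let all costs equal $u\le u_0$, and let $B\ge B_0$. Then every local statistic of size $k$ takes the same value on two instances on which every policy has average loss at least $u/(2^{10}k^2)$. In particular, its error is at least this large.*

*(c) For all $g$, $c$ and $B$, there is a continuous local statistic of size $k$ with error at most $nB/k^2$. There is also one with $O(k)$ bits per box and error at most $3nB/k^2$.*

For the two main families of objectives, the lower bound does not depend on summarizing the boxes separately.

**Theorem 3.2.** *Suppose $g$ is not GS, and either $g$ is a covering constraint or $-g$ is a finite submodular function. Under the conditions of Theorem 3.1(b), every joint statistic of size $k$ has error at least $u/(2^{14}k^2)$.*

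### 3.1 Gross Substitutes

Under GS, Weitzman's algorithm becomes an ascending auction.

> **Algorithm 1.** *Input:* positive numbers $s_1,\dots,s_n$.
>
> 1. Set $p\leftarrow s$ and choose $S\in\mathcal A(p)$.
> 2. While $S$ contains an unopened box $i$, open it. If $v_i>s_i$, set $p_i\leftarrow v_i$ and replace $S$ by a set in $\mathcal A(p)$ that contains $S\setminus\{i\}$.
> 3. Select $S$.

The next bound combines the amortization argument of [15, 21] with the change of costs in [1].

**Proposition 3.3.** *If $g$ is GS, Algorithm 1 has loss at most $\sum_i|\phi_{D_i}(s_i)-c_i|$.*

### 3.2 A Game Contained in Every Other Objective

**Lemma 3.4 (Ties).** *If $g$ is not GS, there are prices $p$ and sets $S,S'$ with $\mathcal A(p)=\{S,S'\}$ and $|S\setminus S'|\ge2$. Under the hypothesis of Theorem 3.2, every such tie also has $S'\not\subseteq S$.*

Near such prices, the searcher wants two particular boxes together or not at all. This leads to the following game.

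**The two-box game.** There is a known number $z\in[2,3]$. Two boxes with values $X_1,X_2$ each cost $1$ to open. The player may finish at any time by paying $z$. If both boxes are open, she may pay $X_1+X_2$ instead.

Split $[2,3]$ into $m$ equal cells with midpoints $z_1,\dots,z_m$. For $\theta\in[-1,1]^m$, draw $W_\theta$ as follows. Choose a uniformly random cell $j$. Output $z_j$ with probability $(1+\theta_j)/2$, and otherwise output a uniformly random endpoint of the cell. Thus $\mathbb EW_\theta=5/2$.

The values $X_1,X_2$ are independent, and each equals $-2$ with probability $1/2$. Otherwise $X_1$ is distributed as $W_\theta$, and $X_2$ as $W_0$.

**Lemma 3.5.** *Let $z=z_j$ and $\theta_j=-\theta'_j\in\{\pm1\}$. The losses of any policy under $\theta$ and under $\theta'$ sum to at least $\Delta=1/(32m^2)$.*

*Proof.* Let $V_i$ be the best expected payment when box $i$ is opened first. Suppose box 1 has been opened.

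If $X_1=-2$, the best continuation opens box 2 and pays $1-2+\mathbb EX_2=-3/4$ in expectation. If $X_1=w\in[2,3]$, stopping costs $z$, while opening box 2 costs $1+\frac12(w-2)+\frac12z=\frac12(w+z)$. This gives the first formula below, and the second follows in the same way:
$$V_1=\tfrac58+\tfrac14\big(z+\mathbb E\min(z,W_\theta)\big),\qquad V_2=\tfrac58+\tfrac14\big(z+\mathbb E\min(z,W_0)\big).$$
Both are at most $\frac58+\frac z2\le z-\frac38$. So stopping at once loses at least $3/8$.

The function $\min(z_j,\cdot)$ is affine on every cell except cell $j$. On that cell, its value at the midpoint exceeds its average at the endpoints by $1/(4m)$. Hence
$$V_1-V_2=\frac14\cdot\frac{\theta_j}{2m}\cdot\frac1{4m}=\theta_j\Delta .$$
Every first move therefore loses at least $\Delta$ under one of $\theta,\theta'$. The first move has the same distribution under both. ∎

A statistic of size $k$ must confuse many of these signs at once.

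**Lemma 3.6 (Collisions).** *Let $m=4k$. Let $\Psi$ be a continuous map $[-1,1]^m\to\mathbb R^k$ or an arbitrary map $[-1,1]^m\to\{0,1\}^k$. There are $\theta,\theta'$ with $\Psi(\theta)=\Psi(\theta')$ for which*
$$J=\{j:\theta_j=-\theta_j'\in\{\pm1\}\}$$
*has at least $m/8$ elements.*

### 3.3 A Statistic for Every Objective

Dividing $g$, the costs and the values by $B$, we may assume in this subsection that $B=1$. Supremum norms of functions are taken over $[0,1]$.

**Proposition 3.7.** *For every $g$, $c$ and $\hat{\mathbf D}$, there is a policy whose loss on every instance $\mathbf D$ is at most $2\sum_i\|\phi_{D_i}-\phi_{\hat D_i}\|_\infty$.*

It remains to describe the curve $\phi_D$. Its values on a fixed grid of $k$ points give accuracy only of order $1/k$, because it may have kinks. We instead sample its Moreau envelope, up to a known shift. For $j\in[k]$, put
$$\lambda_j=\frac{2j-1}k,\qquad \ell_j(s,v)=(s-v)_++\frac{s^2}2-\lambda_js,\qquad \rho_j(D)=\min_{s\in[0,1]}\mathbb E_D\,\ell_j(s,v).$$
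Let $s_j(D)$ be the minimizer, which is unique by strong convexity. Weak convergence of $D$ implies uniform convergence of $\phi_D$. So $\rho_j$ and $s_j$ are weakly continuous, and hence continuous in total variation.

**Lemma 3.8.** *For all distributions $D,D'$,*
$$\|\phi_D-\phi_{D'}\|_\infty\le\|\rho(D)-\rho(D')\|_\infty+\frac1{2k^2}.$$
*Moreover, the vector $(\lfloor k^2\rho_j(D)\rfloor)_{j\le k}$ takes only $2^{O(k)}$ values.*

### 3.4 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Part (a) follows from Proposition 3.3, because $\phi_D$ is 1-Lipschitz and $\sigma_i\in[c_i,c_i+B]$.

For part (c), use $\rho$ or its rounding from Lemma 3.8. The decoder chooses any $\hat{\mathbf D}$ with the given statistic and applies Proposition 3.7. For $B=1$, the curves differ by at most $1/(2k^2)$ without rounding, and by at most $3/(2k^2)$ with it.

For part (b), take $p,S,S'$ from Lemma 3.4, labeled so that $1,2\in S\setminus S'$. Let $K$ be the common value of $g+p$ on $S$ and $S'$. Choose $\gamma>0$ such that $g(R)+p(R)\ge K+\gamma$ for every other set $R$. Put
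$$u_0=\min(\gamma,p_1,\dots,p_n)/20,\qquad B_0=2\max_ip_i.$$
With $m=4k$, consider the instance
$$v_1=p_1+uX_1,\qquad v_2=p_2+u(X_2-z),\qquad v_i=p_i-u\quad(i>2).$$
All values lie in $[0,B_0]$.

Opening a deterministic box reveals nothing. So we may modify any policy to open such a box only when selecting it, at total price $p_i$. Apart from the opening costs of boxes 1 and 2, the policy then pays

- $K$ if it selects $S'$;
- $K+u(X_1+X_2-z)$ if it selects $S$;
- at least $K+\gamma-7u>K$ if it selects any other set.

We may therefore replace every other selection by $S'$. These modifications do not depend on $\theta$ and do not increase the payment. The resulting policies are exactly those of the two-box game, with payments multiplied by $u$ and shifted by $K-uz$. Thus the loss of the original policy is at least $u$ times that of the induced policy in the game.

The distribution $D_1$ is continuous in $\theta$ and does not depend on $z$. Apply Lemma 3.6 to $\theta\mapsto\Gamma_1(D_1)$, choose $j\in J$, and then set $z=z_j$. The instances given by $\theta$ and $\theta'$ have the same statistic. By Lemma 3.5, every policy has average loss at least $u\Delta/2=u/(2^{10}k^2)$ on them. ∎

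*Proof of Theorem 3.2.* A joint statistic could exploit knowledge of $z$, so we hide $z$ in a third box. By Lemma 3.4, we may assume $3\in S'\setminus S$. Let $Z=-5$ with probability $1/2$, and let $Z=z_j$ with probability $1/(2m)$ for each $j$. Use
$$v_1=p_1+uX_1,\quad v_2=p_2+uX_2,\quad v_3=p_3+uZ,\quad v_i=p_i-u\quad(i>3).$$

Treat the deterministic boxes as before. Selecting a set other than $S,S'$ costs at least $K+\gamma-9u\ge K+11u$. Opening box 3 and selecting $S'$ costs at most $K+4u$. So, in units of $u$, the problem reduces to a three-box game. Each opening costs $1$, and the player finishes by paying either $Z$ or $X_1+X_2$, after opening the boxes involved.

Apply Lemma 3.6 to the joint statistic as a function of $\theta$. By conditioning on internal randomness, it suffices to bound the sum of the two losses for a deterministic policy $\pi$.

*Suppose $\pi$ opens box 3 first.* On the event $Z=z_j$, it faces the two-box game. By Lemma 3.5, its two losses sum to at least $|J|\Delta/(2m)\ge\Delta/16$.

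*Suppose $\pi$ opens another box first.* Fix either instance, and let $q$ be the probability that $\pi$ never opens box 3. This event is independent of $Z$. Let $\pi'$ open box 3, accept it if $Z=-5$, and otherwise imitate $\pi$.

Given $Z\neq-5$, policy $\pi'$ pays $q$ more than $\pi$ in expectation. Given $Z=-5$, policy $\pi'$ pays $-4$. In that case $\pi$ pays at least $-3$ if it opens box 3, and at least $-2$ if it does not. So the loss of $\pi$ is at least $\frac12(1+q)-\frac12q=\frac12\ge\Delta/16$.

In both cases, the average loss in the original units is at least $u\Delta/32=u/(2^{14}k^2)$. ∎

**Remark.** Some restriction on costs is necessary. If every $c_i\ge B$, prices never rise in Algorithm 1, so reservation values suffice for every $g$. Theorem 3.2 also needs a hypothesis on $g$. For $n=2$, the first move and the two reservation values determine an optimal policy, since every one-box objective is GS.

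## 4 Contextual Learning

### 4.1 Continuous Statistics

An online regression oracle sees a context, predicts a number, and then sees a label. It has regret $r(T)$ if, on every adaptive sequence, its expected total loss exceeds that of each fixed $h\in\mathcal H$ by at most $r(T)$. Let $H_c(y)=\frac12y_+^2-cy$ be the linear-quadratic loss of [1].

**Theorem 4.1.**

*(a) Suppose $g$ is GS and the reservation values are realizable. Given oracles for the losses $H_{c_i}$, regret $n\sqrt{2T\,r(T)}$ is achievable.*

*(b) Under the conditions of Theorem 3.1(b), let $\Gamma$ be any local statistic of size $k$. Every learner has worst-case regret at least $uT/(2^{10}k^2)$, even if the contexts and the value of $\Gamma$ are constant and known.*

*(c) Let $g$ be arbitrary, normalize $B=1$, and suppose the $2k$ statistics $(s_j,\rho_j)_{j\le k}$ are realizable. Given oracles for the losses $\ell_j$ and for the squared loss, there is a learner with regret at most*
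$$\frac{nT}{k^2}+11n\sqrt{kT\,r(T)}.$$

The losses in (c) are strongly convex and Lipschitz on bounded ranges of predictions. For bounded linear classes in dimension $d$, the Online Newton Step [12] therefore gives $r(T)=O(d\log T)$.

*Proof.* (a) It is shown in [1, Section 3.2] that if $\phi_D(\sigma)=c$, then
$$\mathbb E_D[H_c(s-v)-H_c(\sigma-v)]\ge\tfrac12(\phi_D(s)-c)^2.$$
Run Algorithm 1 on the oracles' predictions, raising any prediction below $c_i$ to $c_i$. Since $\sigma_i\ge c_i$, this does not increase $|\phi_{D_i}(s_i)-c_i|$. Proposition 3.3 and Cauchy–Schwarz give the bound.

(b) In each round, choose between the two instances of Theorem 3.1(b) by a fresh fair coin. The learner's policy is independent of that coin.

(c) Fix a box and an index $j$, and write $\rho_t$ for the true value of $\rho_j$ in round $t$. One oracle predicts $\hat s_t\in[0,1]$ under the loss $\ell_j$. A second oracle predicts $\hat\rho_t\in[-\frac32,\frac32]$ under squared loss, with label $Y_t=\ell_j(\hat s_t,v_t)\in[-\frac32,\frac32]$. Clipping predictions to these ranges never increases either loss.

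Given everything determined before $v_t$ is drawn, $Y_t$ has mean $\rho_t+e_t$ for some $e_t\ge0$. By realizability of $s_j$, the first oracle ensures $\mathbb E\sum_te_t\le r(T)$. By realizability of $\rho_j$, the second ensures
$$\mathbb E\sum_t\big[(\hat\rho_t-\rho_t)^2-2(\hat\rho_t-\rho_t)e_t\big]\le r(T).$$
Since $|\hat\rho_t-\rho_t|\le3$, it follows that $\mathbb E\sum_t(\hat\rho_t-\rho_t)^2\le7r(T)$.

For each box, collect the $k$ predictions in a vector $\hat\rho_{t,i}$. Choose $\hat D_{t,i}$ to minimize $\|\rho(\hat D_{t,i})-\hat\rho_{t,i}\|_\infty$. A minimizer exists by weak compactness. Run the policy of Proposition 3.7. By Lemma 3.8 and the triangle inequality, its loss is at most
$$\frac n{k^2}+4\sum_i\|\hat\rho_{t,i}-\rho(D_{t,i})\|_2 .$$
Summing over $t$ and applying Cauchy–Schwarz gives $nT/k^2+4n\sqrt{7kT\,r(T)}$. ∎

### 4.2 Arbitrary Statistics

A discontinuous statistic can store a whole distribution in its digits. The next theorem shows that, for Lipschitz classes, only $O(\log T)$ of those digits are useful.

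Let the contexts lie in $[0,1]$, and let $\mathcal H$ consist of the 1-Lipschitz maps $[0,1]\to[0,1]$. Let $R_k(T)$ be the infimum of the minimax regret under Assumption 2.2, taken over *all* choices of maps $\Gamma_i$ into $[0,1]^k$. These maps may depend on $T$.

**Theorem 4.2.** *If $g$ is GS, then $R_k(T)=O(T^{5/6})$. Otherwise, under the conditions of Theorem 3.1(b), for each $k$ and all sufficiently large $T$,*
$$R_k(T)=\Theta\!\left(\frac{T}{(k\log T)^2}\right).$$
*The implied constants depend only on $g$, $c$ and $B$.*

*Proof.* For GS objectives, use the statistic $(\sigma_i-c_i)/B$. Split the contexts into $N=\lceil T^{1/3}\rceil$ equal bins and run online gradient descent in each. This is an oracle for $H_{c_i}$ with regret $O(\sqrt{NT}+T/N)=O(T^{2/3})$. Now apply Theorem 4.1(a).

*Lower bound.* Given any $\Gamma$, record which of $T$ equal intervals contains each coordinate. This is a local statistic with $k\lceil\log_2T\rceil$ bits. Theorem 3.1(b) gives two instances whose $\Gamma$-values differ by at most $1/T$ in each coordinate, and on which every policy has average loss $\Omega((k\log T)^{-2})$.

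Set $x_{t,i}=t/T$, and choose one of the two instances by an independent fair coin in each round. For every outcome of the coins, linear interpolation of the $\Gamma$-values is 1-Lipschitz, so realizability holds. The policy in round $t$ is independent of the $t$-th coin, which proves the bound.

*Upper bound.* Normalize $B=1$ and let $N=\lfloor T^{1/4}\rfloor$. The grid $\{0,1/N,\dots,1\}^k$ is large enough to encode the rounded vector of Lemma 3.8 with a parameter $k'=\Omega(k\log T)$. Use this encoding as $\Gamma_i$.

Split the contexts into $2N$ equal bins. By the Lipschitz condition, the statistic of each box is constant within a bin. So the curves $\phi$ that occur for one box in one bin are within $3/(2k'^2)$ of each other.

The learner applies Proposition 3.7, taking $\hat D_i$ to be the empirical distribution of box $i$ in its current bin. If the bin is empty, any distribution will do. Consider the first $l$ visits to a bin. Let $\hat F$ be their empirical distribution function, and let $\bar F$ and $\bar\phi$ be the averages of their true distribution functions and curves. Then
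$$\|\phi_{\hat D_i}-\bar\phi\|_\infty\le\int_0^1|\hat F(y)-\bar F(y)|\,dy .$$
For each $y$, the quantity $l(\hat F(y)-\bar F(y))$ is a sum of $l$ martingale differences with variances at most $1/4$. Hence sampling error contributes $O(l^{-1/2})$ to the expected loss at visit $l+1$. Summing over $l<T$, bins and boxes gives regret $O(nT/k'^2+nN\sqrt T)$. The second term is $O(nT^{3/4})$, which is of lower order. ∎

### 4.3 Optimal Auctions

Atsidakou et al. [1] suggest Myerson's reserve prices as a sufficient statistic for single-item auctions. Adding finitely many continuous statistics cannot make them sufficient. In this setting a decoder outputs a dominant-strategy truthful, individually rational auction. Its loss is the shortfall from the optimal expected revenue.

**Proposition 4.3.** *For two independent bidders with values in $[0,1]$, every joint statistic of size $k$ has error $\Omega(k^{-2})$. This holds even for regular distributions with both reserve prices equal to $1/2$.*

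As in Theorem 4.1(b), realizability of such a statistic leaves worst-case regret $\Omega(T/k^2)$.

## 5 Conclusion and Further Directions

Among search problems with a set objective, the approach of predicting a sufficient statistic for each box extends exactly to gross substitutes. Beyond that class it gives an approximation, and the optimal error is $\Theta(k^{-2})$.

Three questions remain. Our general decoder solves a dynamic program whose size can be exponential in $n$, and we make no efficiency claim for it. We have not classified joint statistics outside the families of Theorem 3.2. Finally, objectives that are not additive in the values, such as position-weighted ones, fall outside our model and may have a different dividing line.

## A Appendix

### A.1 Proofs from Sections 2 and 3.1

*Proof of Lemma 2.1.* Prices are positive, so every optimal set is a minimal feasible set.

Suppose the minimal sets are the bases of a matroid. Let $S\in\mathcal A(p)$ cease to be optimal when $p_i$ rises. Then $i\in S$, and a new optimum $R$ avoids $i$. Symmetric exchange gives $j\in R\setminus S$ such that $S-i+j$ and $R-j+i$ are both bases. From $p(R-j+i)\ge p(S)$ we get $p(S-i+j)\le p(R)$. So $S-i+j$ is a new optimum.

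Conversely, assume GS. Let $S,R$ be minimal feasible sets, let $i\in S\setminus R$, and fix $0<\epsilon<1/n$ and $L>2n$. Use price $\epsilon$ on $S$, price $1$ on $R\setminus S$, and price $L$ elsewhere. Then $S$ is optimal. Raising $p_i$ to $L$ gives an optimal, hence minimal, set $Q=(S-i)\cup I$ with $\emptyset\ne I\subseteq R\setminus S$.

Suppose $|I|\ge2$. Use price $\epsilon$ on $Q$, price $1$ on $i$, and price $L$ elsewhere, so that $Q$ is optimal. Raise the price of some $j\in I$ to $L$. Every feasible superset of $Q-j$ now costs at least $1+(|Q|-1)\epsilon$. The set $S$ costs only $1+(|S|-1)\epsilon$, which contradicts GS. So $|I|=1$, and the base exchange axiom holds. ∎

*Proof of Proposition 3.3.* Put $c_i'=\phi_{D_i}(s_i)$ and $\kappa_i=\max(s_i,v_i)$. For any policy, the event $i\in P$ is independent of $v_i$. Its expected payment under costs $c'$ is therefore
$$\mathbb E\Big[g(S)+v(S)+\sum_{i\in P}(s_i-v_i)_+\Big]\ge\mathbb E[g(S)+\kappa(S)]\ge\mathbb E\min_R[g(R)+\kappa(R)].$$

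In Algorithm 1, an opened box with $v_i\le s_i$ never leaves $S$. So the first inequality is an equality. At termination, $S\in\mathcal A(p)$ and $p\le\kappa$, with $p=\kappa$ on $S$. Thus $S\in\mathcal A(\kappa)$, and the second inequality is also an equality. The algorithm is therefore optimal for costs $c'$.

Let $q_i$ be its probability of opening box $i$, and let $q_i^*$ be that of an optimal policy for costs $c$. The loss under $c$ is at most $\sum_i(c_i-c_i')(q_i-q_i^*)\le\|c-c'\|_1$. ∎

### A.2 Proofs from Section 3.2

*Proof of Lemma 3.4.* Let $p^0,S,i,\lambda$ violate Definition 1. Then $i\in S$, since otherwise $S$ would remain optimal.

Slightly lowering the prices on $S$ and raising them elsewhere makes $S$ uniquely optimal. After a further generic perturbation, we obtain positive prices $q$ such that

- $\mathcal A(q)=\{S\}$;
- all finite values $g(R)+q(R)$ are distinct;
- $\mathcal A(q+\lambda e_i)\subseteq\mathcal A(p^0+\lambda e_i)$.

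The last property holds whenever $q$ is close enough to $p^0$.

Along the ray $q+te_i$, the sets containing $i$ keep their relative order, and so do the sets avoiding $i$. The set $S$ is the unique best set containing $i$, and it is not optimal at $t=\lambda$. So the optimum at $t=\lambda$ is the unique best set $S'$ avoiding $i$. By the third property, $S'\not\supseteq S\setminus\{i\}$, and hence $|S\setminus S'|\ge2$. At some intermediate $t$, exactly $S$ and $S'$ are optimal.

For the second claim, suppose $S'\subset S$. For a covering constraint, $S'$ would be strictly cheaper than $S$, which is impossible. If $-g$ is submodular, then for $i\in S\setminus S'$,
$$g(S'+i)+g(S-i)\le g(S)+g(S').$$
The two pairs of sets have the same total price. So $S'+i$ or $S-i$ is optimal. Both differ from $S$ and $S'$, a contradiction. ∎

*Proof of Lemma 3.6.* Suppose first that $\Psi$ is continuous. For a unit vector $x\in\mathbb R^{k+1}$, cut $[0,m]$ into consecutive intervals of lengths $mx_0^2,\dots,mx_k^2$. Let $f_x$ equal $\operatorname{sign}(x_l)$ on the $l$-th interval, and put $\theta_j(x)=\int_{j-1}^jf_x$.

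The map $x\mapsto\theta(x)$ is continuous and odd. There are at most $k$ cuts, so at least $m-k$ coordinates of $\theta(x)$ equal $\pm1$. The Borsuk–Ulam theorem states that a continuous map from the $k$-sphere to $\mathbb R^k$ identifies some antipodal pair. It gives an $x$ with $\Psi(\theta(x))=\Psi(-\theta(x))$, as required.

If $\Psi$ has $k$ bits, some value is shared by at least $2^{3m/4}$ points of $\{\pm1\}^m$. By the entropy bound, a Hamming ball of radius $m/8$ has at most $2^{0.55m}$ points. So two of these points differ in more than $m/8$ coordinates. ∎

### A.3 Proofs from Section 3.3

*Proof of Proposition 3.7.* Put $\delta_i=\|\phi_{D_i}-\phi_{\hat D_i}\|_\infty$. Let $\psi$ be concave, nondecreasing and 1-Lipschitz on $[0,1]$. Define a measure on $(0,1]$ by $\mu((y,1])=\psi'_+(y)$. It has mass at most $1$, and
$$\psi(v)=\psi(1)-\int(y-v)_+\,\mu(dy).$$
Consequently,
$$|\mathbb E_{D_i}\psi-\mathbb E_{\hat D_i}\psi|\le\delta_i.\tag{1}$$

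For every $P$ and every $v_P\in[0,1]^P$, including values outside the support of $\hat{\mathbf D}$, define
$$\hat V(P,v_P)=\min\Big\{\min_{S\subseteq P}[g(S)+v(S)],\ \min_{i\notin P}\big[c_i+\mathbb E_{v_i\sim\hat D_i}\hat V(P+i,v_{P+i})\big]\Big\}.$$
By backward induction, $\hat V$ is finite, and is concave, nondecreasing and 1-Lipschitz in each value. Let $\hat\pi$ always take a minimizing action. Let $U$ be its remaining expected payment under $\mathbf D$, and let $V$ be the optimal remaining payment under $\mathbf D$. We claim that
$$U-\sum_{i\notin P}\delta_i\le\hat V\le V+\sum_{i\notin P}\delta_i .$$

The proof is by backward induction. If $\hat\pi$ stops, then $U=\hat V$. If it opens box $i$, the induction hypothesis and then (1) give
$$U\le c_i+\mathbb E_{D_i}\hat V(P+i,\cdot)+\sum_{l\notin P+i}\delta_l\le\hat V+\sum_{l\notin P}\delta_l.$$

Next consider an action optimal for $\mathbf D$. If it stops, then $\hat V\le V$. If it opens box $i$, then (1) and the induction hypothesis give
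$$\hat V\le c_i+\mathbb E_{D_i}\hat V(P+i,\cdot)+\delta_i\le V+\sum_{l\notin P}\delta_l .$$
Taking $P=\emptyset$ proves the proposition. ∎

*Proof of Lemma 3.8.* Let $G(s)=\phi_D(s)+s^2/2$. We show that for every $y\in[0,1]$,
$$G(y)-\frac1{2k^2}\le\max_j\big(\rho_j(D)+\lambda_jy\big)\le G(y).\tag{2}$$

The right inequality follows from the definition of $\rho_j$. For the left, note that $\lambda=\Pr(v\le y)+y\in[0,2]$ is a subgradient of $G$ at $y$. Choose $j$ with $|\lambda-\lambda_j|\le1/k$. Strong convexity gives, for every $s$,
$$G(s)-\lambda_js\ge G(y)-\lambda_jy+(\lambda-\lambda_j)(s-y)+\tfrac12(s-y)^2\ge G(y)-\lambda_jy-\frac1{2k^2}.$$
This proves (2). Applying (2) to both $D$ and $D'$ proves the first claim.

For the second claim, let $h=2/k$. Strong convexity gives $G(s)-\lambda_js\ge\rho_j+\frac12(s-s_j)^2$ on $[0,1]$. It follows that $\rho_{j\pm1}\ge\rho_j\mp hs_j-h^2/2$. Also, $\rho_j$ is concave in $j$, being a minimum of affine functions. Thus
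$$-4/k^2\le\rho_{j+1}-2\rho_j+\rho_{j-1}\le0.$$
The integers $\lfloor k^2\rho_j\rfloor$ therefore have second differences in $[-6,2]$. The first two have $O(k^2)$ possible values each. So there are $O(k^49^k)$ possible vectors. ∎

### A.4 Proofs from Section 4.3

*Proof of Proposition 4.3.* A distribution function $F$ with positive density $f$ has virtual value $\varphi(v)=v-(1-F(v))/f(v)$. We use Myerson's theorem [18]: a truthful, individually rational auction earns at most its expected virtual surplus, and for increasing virtual values the optimal revenue is $\mathbb E\max(0,\varphi_1,\varphi_2)$.

Bidder 2 is uniform, so $\varphi_2(v)=2v-1$. Let $m=4k$, and split $[0.6,0.85]$ into $m$ cells of width $w=1/(4m)$ with left endpoints $a_j$. Fix a smooth function $\beta$ supported in $(0,1)$ with $\beta(x)=x-\frac12$ on $[\frac13,\frac23]$. Give bidder 1 the distribution function
$$F_\theta(v)=v+\eta w^2\sum_j\theta_j\,\beta\big((v-a_j)/w\big).$$
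For a small absolute constant $\eta\le1$, the density is at least $1/2$ and $\varphi_1'=2+(1-F_\theta)f_\theta'/f_\theta^2>0$. Both reserve prices are $1/2$.

On the middle third of cell $j$, if $\theta_j=\pm1$, then
$$\theta_j\big(\varphi_1(v)-(2v-1)\big)=\frac{\eta w\,\big(1-v+w\beta((v-a_j)/w)\big)}{1+\eta w\theta_j}\ge\frac{\eta w}8 .$$

Take $\theta,\theta',J$ from Lemma 3.6. Consider the pairs $(v_1,v_2)$ with $v_1$ in the middle third of a cell in $J$ and $|v_2-v_1|\le\eta w/32$. This region has area $\Omega(w)$, and all virtual values on it are positive. At each of its points, $\varphi_1-\varphi_2\ge\eta w/16$ in one instance and $\varphi_1-\varphi_2\le-\eta w/16$ in the other.

Suppose the auction serves bidder 1 with probability $a$ at such a point. Its shortfalls in virtual surplus in these two instances are at least $(1-a)\eta w/16$ and $a\eta w/16$. Shortfalls are nonnegative everywhere, and both joint densities are at least $1/2$. So the two losses sum to $\Omega(w^2)=\Omega(k^{-2})$. ∎
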